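# Effect propagation in structural causal models in polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of splitting the total effect in a causal directed acyclic graph (DAG) into a conserved flow on its edges. For non-parametric structural equations there are two axiomatic solutions, the recursive Shapley value (RSV) and Shapley Flow, and neither comes with an efficient algorithm. We show that both can assign exponentially large flows in models with bounded outcomes, and that both need exponentially many model evaluations even to approximate. The same holds for every linear, conservative rule that obeys the nullity axiom of RSV. Our main result is that the problem nevertheless has an efficient solution. We construct the *delay flow*, which measures how slowing down an edge postpones the response of the outcome. On every DAG, it is exactly conservative, linear, monotone and symmetric, and it gives each source its Shapley value. It recovers path coefficients for linear equations and agrees with RSV when paths interact only in pairs. For arbitrary black-box equations with a bounded outcome, its sensitivity to errors in the counterfactual means is polynomial in the size of the graph, and all of its values can be estimated in polynomial time. The construction uses random integer delays from a band-limited distribution, for which flow conservation follows from Poisson summation.

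**Keywords:** Structural causal model, effect decomposition, path-specific effects, Shapley value, Monte-Carlo estimation

## 1. Introduction

When the source variables of a causal system change, the outcome changes too, and one would like to know how much of this effect travels along each edge. For linear equations, the answer is given by path coefficients (Wright, 1934). For non-linear equations, direct, indirect and path-specific effects (Pearl, 2001) need not add up to the total effect. The recursive Shapley value (Singal et al., 2021; Singal and Michailidis, 2024) and Shapley Flow (Wang et al., 2021) repair this. Each produces a conserved flow on an arbitrary DAG, and each extends the Shapley value (Shapley, 1953) to graphs with mediators.

The ordinary Shapley value is usable because it is an average of bounded terms. Small errors in the game therefore cause small errors in the value, and polynomially many samples suffice to estimate it (Castro et al., 2009). Singal and Michailidis (2024, §8) list tractability beyond linear models, robustness to model estimation, and alternative axioms as open directions for flows. These combine into one question. *Is there a principled flow decomposition that is robust and efficiently computable for every DAG and every set of structural equations?*

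We show that there is. To see the idea, let $X_2=X_1$ and $Y=X_1X_2$, and let $X_1$ move from 0 to 1. Suppose that each edge transmits its value after a random delay, distributed symmetrically about zero. Then $Y$ switches when the slower of the two channels arrives. A slight extra delay on the direct edge postpones the switch half of the time, and the same is true of each indirect edge. These sensitivities, all equal to $1/2$, form a flow. They do so in any graph, because delaying all inputs of a node has the same consequence as delaying all of its outputs.

Our contributions are as follows.

First, we show that the existing solutions cannot be made robust or efficient. On graphs with $n$ nodes and width three, every linear, conservative rule that obeys the nullity axiom of RSV assigns a flow of $2^{\Omega(n)}$ in some model with outcomes in $\{-1,0,1\}$ (Theorem 2). Shapley Flow has the same defect (Proposition 3). Approximating any of these rules takes exponentially many evaluations (Corollary 4).

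Second, we define the *delay flow* (DF) and prove that it satisfies a set of flow-based axioms exactly (Theorem 7). The axioms are stated for path-specific counterfactuals, which is how DF avoids the lower bound. They force agreement with the classical decompositions (Proposition 8).

Third, we prove that DF is robust and efficiently computable (Theorems 9 and 10). Suppose that the graph has $d$ sources, $m$ edges, depth $L$ and maximum degree $\Delta$, and that the outcome lies in $[0,1]$. Then the vector of all flows has Euclidean norm $O(dL\log m)$. With high probability, all flows can be estimated to within $\varepsilon$ at the cost of

$$O\big(d^3L^3\Delta\,\varepsilon^{-2}\log^4 m\big)$$

simulations of the model. No smoothness, discreteness or independence of the noise is assumed. To our knowledge, no earlier rule satisfying conservation, linearity and nullity has either guarantee.

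**Outline** We set up the problem in §2 and give the lower bounds in §3. We define DF and state its axiomatic properties in §4, treat robustness and estimation in §5, and conclude in §6. The longer proofs are in the appendices.

## 2. Problem formulation

We describe the model (§2.1), its counterfactuals (§2.2), and the requirements on a decomposition (§2.3).

### 2.1 Causal graph setting

We use the setting of Singal and Michailidis (2024). The DAG $\mathsf G$ has nodes $1,\dots,n+1$, and its only sink $n+1$ carries the real outcome $Y$. Each source $j\in\mathsf N_0$ has a background value $x_j^{(1)}$ and a foreground value $x_j^{(2)}$. Every other node $h$ obeys a measurable structural equation

$$x_h=f_h\big((x_i)_{i\in\mathrm{pa}(h)},u_h\big).$$

The noise vector $\mathbf U$ has an arbitrary joint distribution. A super-source $0$ is joined to every source, and the edge set $\mathsf E$ includes these edges.

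Let $\mathsf W$ be the set of directed paths from $0$ to $n+1$, viewed as sets of edges. Let $\mathsf W_j$ consist of the paths that begin with $(0,j)$, and put $\mathsf W_B=\bigcup_{j\in B}\mathsf W_j$. We write $d=|\mathsf N_0|$ and $m=|\mathsf E|$. The depth $L$ is the largest number of edges on a path in $\mathsf W$. The degree $\Delta$ is the largest number of edges incident to one of the nodes $1,\dots,n$.

### 2.2 Path and edge counterfactuals

For $S\subseteq\mathsf W$, the *path-specific counterfactual* sends the foreground along the paths in $S$ and the background along all others (Avin et al., 2005; Shpitser and Tchetgen Tchetgen, 2016). Formally, for a path $Q$ from a node $h\neq0$ to $n+1$, let

$$x_Q(S,u)=\begin{cases}x_h^{(2)}&\text{if }h\in\mathsf N_0\text{ and }(0,h)Q\in S,\\ x_h^{(1)}&\text{if }h\in\mathsf N_0\text{ and }(0,h)Q\notin S,\\ f_h\big((x_{(i,h)Q}(S,u))_{i\in\mathrm{pa}(h)},u_h\big)&\text{otherwise.}\end{cases}\tag{1}$$

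Let $z_u(S)$ be the value of (1) for the path of length zero at $n+1$. We assume that each $z_{\mathbf U}(S)$ is square integrable, and we call $z(S)=\mathbb E\,z_{\mathbf U}(S)$ the *path game*. The total effect is $\delta=z(\mathsf W)-z(\emptyset)$. Every function $z:2^{\mathsf W}\to\mathbb R$ is a path game, since mediators can forward an encoding of all their inputs.

We measure scale by

$$\operatorname{osc}(z)=\max_S z(S)-\min_S z(S),\qquad R=\max_{S,S'}\Big(\mathbb E\big[(z_{\mathbf U}(S)-z_{\mathbf U}(S'))^2\big]\Big)^{1/2}.$$

If the outcome equation takes values in $[0,1]$, then $\operatorname{osc}(z)\le R\le1$.

RSV uses only the *edge game*

$$y(E)=z(\{P\in\mathsf W:P\subseteq E\}),\qquad E\subseteq\mathsf E.$$

By induction in (1), this is the expected outcome when the *active* edges, those in $E$, transmit the current value of their tail and all other edges transmit its background value.

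### 2.3 The effect propagation problem

A *rule* on $\mathsf G$ maps each path game $z$ to a vector $\phi(z)\in\mathbb R^{\mathsf E}$.

**Definition 1 (Flow-based axioms)**

1. *Conservation.* The flow out of node $0$ is $\delta$, and inflow equals outflow at each of the nodes $1,\dots,n$.
2. *Linearity.* The map $z\mapsto\phi(z)$ is linear.
3. *Monotonicity.* If $z(S\cup\{P\})\ge z(S)$ for every $S$ and every path $P$ through $e$, then $\phi_e(z)\ge0$.
4. *Symmetry.* The rule commutes with the automorphisms of $\mathsf G$. Moreover, exchanging background and foreground reverses the flow: $\phi(z^*)=-\phi(z)$, where $z^*(S)=z(\mathsf W\setminus S)$.
5. *Source consistency.* The flow $\phi_{0j}(z)$ is the Shapley value of source $j$ in the game $B\mapsto z(\mathsf W_B)$.

Applying monotonicity to $z$ and $-z$ gives *nullity*: if no path through $e$ ever changes $z$, then $\phi_e=0$. This covers an edge $(i,h)$ such that $f_h$ ignores $x_i$, and an edge that no changed source can reach. Source consistency makes the attribution to sources independent of how the model is implemented internally.

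We seek a rule that satisfies Definition 1 and has two further properties. Its values should be at most $\operatorname{poly}(n)\operatorname{osc}(z)$ in magnitude, which for a linear rule is the same as robustness to errors in $z$. It should also be estimable to within $\varepsilon$ in time $\operatorname{poly}(n,R/\varepsilon)$, given samples of $\mathbf U$ and black-box access to the equations.

## 3. Existing approaches and their limitations

### 3.1 The recursive Shapley value

Say that a rule satisfies *edge nullity* if $\phi_e=0$ whenever $y(E\cup\{e\})=y(E)$ for all $E$. This is stronger than nullity, because it inspects fewer counterfactuals before declaring an edge irrelevant.

RSV satisfies conservation, linearity and edge nullity. It also gives equal flow to two edges that leave the same node and are interchangeable in $y$ (Singal and Michailidis, 2024, §4.3 and Theorem 8). The first three properties already force instability.

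Let $\mathsf G_\ell$ consist of one source, $3\ell+2$ layers of three nodes each, and the outcome, with consecutive layers fully connected. Thus $n=9\ell+7$ and $\Delta=6$.

**Theorem 2** *Let $\phi$ be any rule on $\mathsf G_\ell$ that satisfies conservation, linearity and edge nullity. There is a model without noise, in which every variable takes at most $3^6$ values and $Y\in\{-1,0,1\}$, such that*

$$\max_{e\in\mathsf E}|\phi_e|\ \ge\ \frac1{100}\Big(\frac43\Big)^{\ell/4}.$$

The proof is in Appendix A. It shows that a rule must sometimes send unequal flows along two disjoint paths. When these paths cross many times, conservation forces the rule to track the parity of the crossings, and edge counterfactuals can do this only with exponentially large total weight.

### 3.2 Shapley Flow

Shapley Flow (Wang et al., 2021) passes messages in depth-first order, starting at the super-source. An updated node sends its value to its children in random order, and each message is propagated fully before the next one is sent. Every change of the outcome is credited to the edges of the path on which it arrived, and the credits are averaged over the random orders.

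**Proposition 3** *There is a model without noise, with $n=3\ell+3$ and all variables in $\{-1,0,1\}$, in which Shapley Flow assigns $2^\ell$ to an edge.*

**Proof** Compute modulo 3, with representatives $-1,0,1$. The source $V_0$ moves from 0 to 1. Let $B_i=C_i=V_{i-1}$ for $1\le i\le\ell+1$, let $V_i=B_i+C_i$ for $1\le i\le\ell$, and let $Y=B_{\ell+1}-C_{\ell+1}$.

Each increment of $V_{i-1}$ causes two increments of $V_i$, so $V_\ell$ is incremented $2^\ell$ times. Each time, the message through $B_{\ell+1}$ moves $Y$ from $0$ to $1$ if it is sent first, and from $-1$ to $0$ if it is sent second. Hence the edge $(B_{\ell+1},Y)$ collects $2^\ell$ under every order. □

Such large values can amplify a hidden rare event, which gives the following consequence (Appendix B).

**Corollary 4** *Consider RSV, Shapley Flow, or any family of rules as in Theorem 2, on models with outcomes in $\{-1,0,1\}$. Estimating the flow on a given edge to within $1/3$, with success probability $2/3$, requires $2^{\Omega(n)}$ evaluations of the structural equations in the worst case. If the equations are given as Boolean circuits, no randomized polynomial-time algorithm does so unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. For RSV and Shapley Flow, both statements hold even for models without noise.*

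Singal and Michailidis (2024, Proposition 10) prove a concentration bound for a Monte-Carlo estimator of RSV, with a constant that depends on the instance. Corollary 4 shows that no refinement of that estimator can have both polynomial cost per sample and polynomial sample complexity.

### 3.3 Other approaches

Daniel et al. (2015) decompose the total effect over all paths, whose number can be exponential in $n$. Conductance (Dhamdhere et al., 2019) is conservative, but it needs differentiable equations and is not controlled by the range of the outcome. For $B=C=X$ and $Y=\sin(K(B-C))$, it assigns $K$ to $B$ when $X$ moves from 0 to 1.

Among recent proposals, causal integrated gradients (Michiels et al., 2026) also need derivatives. DAG-SHAP (Sun et al., 2026) can be estimated by sampling, but it divides the effect among all edges jointly and does not conserve flow. PE-SHAP (Buleshnyi et al., 2026) divides a portion-eliminated effect among mediators and does not define a flow on edges.

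## 4. The delay flow (DF) approach

We give the intuition (§4.1), the definition (§4.2), the axiomatic properties (§4.3), and the relation to earlier work (§4.4).

### 4.1 Intuition behind the DF approach

This subsection is informal, and the proofs do not rely on it. Suppose that there is one source. Give each edge a real delay $\xi_e$, so that path $P$ delivers the foreground at time $\xi(P)=\sum_{e\in P}\xi_e$. The outcome is then a step function of time. If the arrival times are distinct, each path $P$ causes a jump $J_P$, and the sums $\sum_{P\ni e}J_P$ form a flow. These sums have exponentially many terms. Three steps remove this difficulty.

*The flow is a gradient.* Let $A(\xi)=\sum_P\xi(P)J_P$ be the response time, weighted by the jumps. Its partial derivative in $\xi_e$ is the flow on $e$. The function $A$ is also a signed area under the response curve. It is therefore bounded by the duration of the response times the range of the outcome, however many jumps occur.

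*The average gradient is small.* For independent delays with a smooth density $r$, integration by parts gives

$$\mathbb E[\partial_eA]=\mathbb E\big[-(r'/r)(\xi_e)\,A\big].$$

The right side involves only the small quantity $A$.

*Integer delays suffice.* With real delays, computing $A$ may require visiting every jump. With small integer delays, it requires only a short discrete-time simulation. However, paths now arrive simultaneously. If two necessary paths arrive on the same tick, delaying either one delays the outcome, so the effect is counted twice. We choose $r$ with a compactly supported Fourier transform, and all such errors then cancel exactly in expectation.

### 4.2 Delay flow based attribution

Put $k=\lceil\log_4m\rceil+2$ and $a=3/(k\Delta)$. Define a probability density $r$ and its score $\psi$ by

$$r(x)=c\Big(\frac{\sin ax}{ax}\Big)^{2k},\qquad \psi(x)=-\frac{r'(x)}{r(x)}=2k\Big(\frac1x-a\cot ax\Big),\tag{2}$$

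where $c$ is the normalizing constant.

**Algorithm 1** (one sample for all edges)

1. Draw independently a noise vector $u$, a uniformly random order $\sigma$ of the sources, and $\tau_e\sim r$ for each $e\in\mathsf E$. Let $\xi_e$ be the integer nearest to $\tau_e$.
2. For each source $j$, let $B_j$ be the set of sources that precede $j$ in $\sigma$, and consider the following system in time $t\in\mathbb Z$.
   - Sources in $B_j$ stay at their foreground values.
   - Source $j$ is at its foreground value for $t\ge\xi_{0j}$ and at its background value before.
   - The other sources stay at their background values.
   - Every other node obeys $X_h(t)=f_h\big((X_i(t-\xi_{ih}))_{i\in\mathrm{pa}(h)},u_h\big)$.

   Let $Y_j(t)$ be the outcome of this system.
3. Compute $A=\sum_{j\in\mathsf N_0}\sum_{t\in\mathbb Z}t\,\big(Y_j(t)-Y_j(t-1)\big)$.
4. Return $\hat\phi_e=\psi(\tau_e)\,A$ for every $e\in\mathsf E$.

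Time is only a computational device here. Negative delays cause no problem, since the trajectories are computed one node at a time in topological order.

**Definition 5 (Delay flow)** The delay flow on edge $e$ is $\phi_e^{\mathrm{DF}}=\mathbb E[\hat\phi_e]$.

This expectation exists by the moment bound in Appendix E. The next lemma shows that the simulation is finite and that DF depends on the model only through $z$. Write

$$H=L\max_e|\xi_e|,\qquad S_{j,t}(\xi,\sigma)=\mathsf W_{B_j}\cup\{P\in\mathsf W_j:\xi(P)\le t\}.\tag{3}$$

**Lemma 6** *In Algorithm 1, $Y_j(t)=z_u(S_{j,t}(\xi,\sigma))$. Every trajectory is constant on $t\le-H-1$ and on $t\ge H$.*

**Proof** We claim that $X_h(t-\xi(Q))=x_Q(S_{j,t},u)$ for every path $Q$ from $h$ to $n+1$. For a source $h$, this is the definition of $S_{j,t}$. For the other nodes, it follows from (1) by induction in topological order. Taking $h=n+1$ gives the first statement.

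Unrolling the recursion also shows that $X_h(t)$ depends on $t$ only through the conditions $\xi(P')\le t$, for paths $P'$ from $0$ to $h$. Each such path has $|\xi(P')|\le H$. □

### 4.3 Flow-based axioms

**Theorem 7** *On every DAG, DF satisfies conservation, linearity, monotonicity, symmetry and source consistency.*

The proof is in Appendix C. It also gives DF a direct interpretation. Let $\mathbf 1_e$ be the unit vector of edge $e$. Then

$$\phi_e^{\mathrm{DF}}=\mathbb E_e\sum_{j\in\mathsf N_0}\sum_{t\in\mathbb Z}\Big[z\big(S_{j,t}(\xi,\sigma)\big)-z\big(S_{j,t}(\xi+\mathbf 1_e,\sigma)\big)\Big].\tag{4}$$

Under $\mathbb E_e$, the delay $\xi_e$ equals the integer $i$ with probability $r(i+\frac12)$, and everything else is drawn as in Algorithm 1. In words, *the flow on an edge is the expected cumulative outcome lost by slowing that edge by one tick.*

As one consequence, suppose that all equations are nondecreasing and that no source decreases. Then DF is nonnegative, so every edge carries between $0$ and $\delta$.

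### 4.4 Connections with existing approaches

Source consistency says that DF is the Shapley value when there are no mediators. The axioms also determine the flow when paths interact only in pairs. Let $\iota_P(S)=\mathbb I\{P\in S\}$.

**Proposition 8** *Suppose that $z=c_0+\sum_Pc_P\iota_P+\sum_{\{P,Q\}}c_{PQ}\,\iota_P\iota_Q$. Then RSV and every rule satisfying Definition 1 assign to edge $e$ the flow*

$$\sum_{P\ni e}c_P+\frac12\sum_{\{P,Q\}}c_{PQ}\big(\mathbb I\{e\in P\}+\mathbb I\{e\in Q\}\big).$$

The proof is in Appendix D. For linear equations, $z$ has degree one, and we recover Wright's path coefficients. The proposition also covers linear mediators with a quadratic outcome. Finally, it covers arbitrary equations on the graph with one direct and one indirect path. There, DF is the average of the two ways of writing the total effect as a direct plus an indirect effect (Singal and Michailidis, 2024, Equation (21)).

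The ingredients of the construction have separate histories.

- Crediting jumps in a random order is the idea behind random-order values (Weber, 1988). Wang et al. (2021) apply it to messages in a causal graph.
- Deriving a value from a potential goes back to Hart and Mas-Colell (1989). Our potential is the analogue of the circuit delay of Elmore (1948).
- When the outcome requires all paths, the flow of §4.1 is the criticality index of project scheduling (Dodin and Elmaghraby, 1985).
- The integration by parts is the score-function method (Glynn, 1990), which Berthet et al. (2020) use to differentiate perturbed optimization problems.
- Exact identities for rounded band-limited variables are classical in quantization theory (Widrow et al., 1996).

What is new here is the resulting rule, its exact conservation under integer delays, and its guarantees for arbitrary structural equations.

## 5. Robustness and estimation of DF

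Both theorems of this section are proved in Appendix E.

### 5.1 Robustness

**Theorem 9** *For every DAG and every path game $z$,*

$$\|\phi^{\mathrm{DF}}(z)\|_2\le22\,kdL\operatorname{osc}(z).$$

*Consequently, if two models on the same graph satisfy $|z(S)-z'(S)|\le\varepsilon$ for all $S$, then $\|\phi^{\mathrm{DF}}(z)-\phi^{\mathrm{DF}}(z')\|_2\le44\,kdL\,\varepsilon$.*

The hypothesis of the second statement holds if the outcome equation is changed uniformly by at most $\varepsilon$. For outcomes in $[0,1]$, it also holds if the noise distribution is changed by at most $\varepsilon$ in total variation. On the graphs $\mathsf G_\ell$, DF amplifies such errors by $O(n\log n)$, whereas RSV can amplify them by $2^{\Omega(n)}$.

### 5.2 Estimation scheme and properties

A *sweep* consists of one evaluation of each structural equation and $O(m)$ further operations. It is the cost of simulating the model once. We count real arithmetic, rounding, trigonometric functions and uniform random draws as unit-cost operations.

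**Theorem 10** *For every structural causal model, Algorithm 1 uses one noise sample and at most $5kdL\Delta$ sweeps in expectation. For every edge $e$, its output satisfies*

$$\mathbb E[\hat\phi_e]=\phi_e^{\mathrm{DF}},\qquad\mathbb E[\hat\phi_e^{\,2}]\le(30\,kdLR)^2.$$

*Consequently, for $0<\varepsilon\le R$ and $0<\eta<1$, all $m$ flows can be estimated simultaneously to within $\varepsilon$, with probability at least $1-\eta$, using an expected number*

$$O\Big(k^3d^3L^3\Delta\,\frac{R^2}{\varepsilon^2}\,\log\frac m\eta\Big)$$

*of sweeps. Here $k=O(\log m)$, and $R$ may be replaced by any known upper bound.*

**Remark 11 (Computational implication of Theorem 10)** The cost is polynomial in $n$ on every DAG, although the path game can have exponentially many players. Approximation cannot be avoided. By source consistency, exact computation of any rule in Definition 1 includes computing the Shapley value of a weighted majority game, which is #P-hard (Deng and Papadimitriou, 1994).

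## 6. Concluding remarks

The total effect in an arbitrary structural causal model can be decomposed into an exactly conserved flow that is linear, monotone, robust and efficiently estimable. The price is the passage from edge nullity to nullity. DF may credit an edge that matters in some path-specific counterfactual but in no edge counterfactual. Theorem 2 shows that every robust, linear, conservative rule must pay this price.

Three questions remain. First, Definition 1 does not determine the rule uniquely. Beyond pairwise interactions, DF can depend on the density (2), and we do not claim the boundary consistency of Shapley Flow. An axiom that singles out one efficient rule would be valuable. Second, we have not determined the optimal dependence on $L$ in Theorems 9 and 10. Third, like RSV, DF takes the structural causal model as given. Path-specific counterfactuals are in general not identified from experiments (Avin et al., 2005), so bounds on DF under partial knowledge of the model are of interest.

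## Appendix A. Proof of Theorem 2

If the edge game of $z$ is identically zero, then edge nullity gives $\phi(z)=0$. By linearity, $\phi$ is therefore a linear function of the edge game, and we write $\phi(y)$.

### A.1 A family of subgraphs

Number the layers $0,\dots,3\ell+1$ and the rows $1,2,3$. *Step* $i$ consists of the edges from layer $i-1$ to layer $i$. Step $2\ell+1$ is the *merge step*. The other steps are *switches*, grouped into three segments.

| Segment | Steps | Switched rows |
|---|---|---|
| 1 | $1,\dots,\ell$ | 1 and 2 |
| 2 | $\ell+1,\dots,2\ell$ | 2 and 3 |
| 3 | $2\ell+2,\dots,3\ell+1$ | 1 and 3 |

Given a sign $\omega_i\in\{\pm1\}$ for each switch, let $\Gamma_\omega$ consist of the following edges:

- the edge into the source and the three edges out of it;
- at switch $i$, the two straight edges of the switched rows if $\omega_i=1$, and the two crossing edges between these rows if $\omega_i=-1$;
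- at each switch of segments 1 and 2, the straight edge of the remaining row;
- at the merge step, the edges $1\to1$, $2\to1$ and $3\to3$;
- the edges from rows 1 and 3 of the last layer to the outcome.

Let $y_\omega(E)=\mathbb I\{\Gamma_\omega\subseteq E\}$. For a set $K$ of switches, let $\chi_K(\omega)=\prod_{i\in K}\omega_i$, and define

$$y_{K,\omega}=\sum_{\omega':\ \omega'=\omega\text{ off }K}\chi_K(\omega')\,y_{\omega'}.\tag{5}$$

Let $\alpha_i(E)$ indicate that both straight edges of the switched rows at switch $i$ lie in $E$, and let $\beta_i(E)$ indicate that both crossing edges do. Let $\Gamma_{K,\omega}$ be $\Gamma_\omega$ without the edges of the switched rows at the switches in $K$. The sum (5) factors as

$$y_{K,\omega}(E)=\mathbb I\{\Gamma_{K,\omega}\subseteq E\}\prod_{i\in K}\big(\alpha_i(E)-\beta_i(E)\big)\in\{-1,0,1\}.\tag{6}$$

### A.2 Realization with a bounded alphabet

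**Lemma 12** *Each $y_{K,\omega}$ is the edge game of a model of the kind described in Theorem 2.*

**Proof** The factor $\alpha_i-\beta_i$ is a $2\times2$ determinant, as in the path-counting lemma of Lindström (1973). We compute the product of these determinants over $\mathbb F_3$.

Nodes in layers $0,\dots,2\ell$ take values in $\mathbb F_3^3$, and nodes in later layers take values in $\mathbb F_3^3\times\mathbb F_3^3$. The source moves from 0 to 1. Row $i$ of layer 0 outputs the source value times the $i$th standard basis vector.

At a switch in $K$, both nodes of the switched rows output the sum of their two parents in these rows. Every other node at a switch copies its parent in $\Gamma_\omega$, or outputs 0 if it has none. At the merge step, with inputs $x_1,x_2,x_3$, the three rows output $(x_1\times x_2,0)$, $(0,0)$ and $(0,x_3)$, where $\times$ is the cross product.

Let $\Omega((v,w),(v',w'))=v\cdot w'-v'\cdot w$, which is an alternating bilinear form. The outcome is $\prod_{i\notin K}\omega_i$ times $\Omega$ of rows 1 and 3 of the last layer, represented in $\{-1,0,1\}$.

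All background values are 0, so inactive edges transmit 0. Given the active set $E$, let $J$ denote the determinant of the three values in a layer up to $2\ell$, and $\Omega$ of rows 1 and 3 in a later layer. At layer 0, $J$ is the indicator that the four edges at the source are active.

At a switch, the new values are linear combinations of the old ones, so $J$ is multiplied by the determinant of the coefficient matrix. This determinant is $\omega_i$ for $i\notin K$ and $\alpha_i-\beta_i$ for $i\in K$, in each case times the indicator that the edges of $\Gamma_{K,\omega}$ in that step are active.

Since $(x_1\times x_2)\cdot x_3=\det(x_1,x_2,x_3)$, the merge step multiplies $J$ by the indicator that its three edges in $\Gamma_\omega$ are active. The two final edges contribute their indicators in the same way. Hence the outcome is congruent to (6) modulo 3. Both lie in $\{-1,0,1\}$, so they are equal. □

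Let $\Lambda$ be the maximum of $|\phi_e(y_{K,\omega})|$ over all $e$, $K$ and $\omega$. It remains to bound $\Lambda$ from below.

### A.3 Some segment is unbalanced

By conservation and edge nullity, $\phi(y_\omega)$ is a flow of value one supported on $\Gamma_\omega$. For segment $s$, let $D_s(\omega)$ be the difference between the inflows of its two switched rows, in the layer where the segment begins. If $I$ is the set of switches of the segment, conservation shows that the same difference in the layer where it ends is $\chi_I(\omega)D_s(\omega)$.

Fix $\omega$ and put $\mu=\max_s|D_s(\omega)|$. The inflows $t_1,t_2,t_3$ in layer $\ell$ sum to one and satisfy $|t_1-t_2|\le\mu$ and $|t_2-t_3|\le\mu$. After the merge step, row 3 carries some $t\in\{t_2,t_3\}$ and row 1 carries $1-t$. Thus $|1-3t|\le3\mu$ and $|1-2t|\le\mu$. It follows that

$$1=3(1-2t)-2(1-3t)\le9\mu,$$

and so

$$D_1(\omega)^2+D_2(\omega)^2+D_3(\omega)^2\ge\frac1{81}\qquad\text{for every }\omega.\tag{7}$$

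### A.4 An imbalance forces large flows

Fix a segment $s$ with switch set $I$, and fix the signs outside $I$. Regard $D=D_s$ as a function on $\{\pm1\}^I$. Let $F$ be either $D$ or $\chi_ID$, with Fourier expansion $F=\sum_{T\subseteq I}\hat F(T)\chi_T$.

In both cases, $F(\omega)$ is a fixed signed sum of at most six coordinates of $\phi(y_\omega)$. By (5) and linearity, for every $K\subseteq I$ and every $\omega$,

$$6\Lambda\ \ge\ \Big|\sum_{\omega'=\omega\text{ off }K}\chi_K(\omega')F(\omega')\Big|=2^{|K|}\Big|\sum_{T\supseteq K}\hat F(T)\,\chi_{T\setminus K}(\omega)\Big|.$$

Parseval's identity gives $\sum_{T\supseteq K}\hat F(T)^2\le36\Lambda^24^{-|K|}$. Multiplying by $2^{|K|}$ and summing over $K\subseteq I$ yields

$$\sum_T3^{|T|}\hat F(T)^2\le36\Lambda^2(3/2)^\ell.$$

Multiplication by $\chi_I$ moves the coefficient at $T$ to $I\setminus T$. Adding the inequalities for $D$ and $\chi_ID$, we obtain

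$$2\cdot3^{\ell/2}\sum_T\hat D(T)^2\le\sum_T\big(3^{|T|}+3^{\ell-|T|}\big)\hat D(T)^2\le72\Lambda^2(3/2)^\ell.$$

Hence the mean of $D_s^2$ over uniformly random $\omega$ is at most $36\Lambda^2(3/4)^{\ell/2}$. With (7), this gives $1/81\le108\Lambda^2(3/4)^{\ell/2}$. Since $81\cdot108<100^2$, the theorem follows from Lemma 12. □

## Appendix B. Proof of Corollary 4

Given $\nu$, use Theorem 2 or Proposition 3 to choose a model with $O(\nu)$ nodes and an edge $e$ with $|\phi_e|\ge4^\nu$. This edge is not the super-source edge, whose flow $\delta$ is at most 2 in magnitude. Let $b:\{0,1\}^\nu\to\{0,1\}$ be arbitrary.

For a rule as in Theorem 2, multiply the outcome by $b(U)$, where $U$ is uniform on $\{0,1\}^\nu$. By linearity, this multiplies $\phi_e$ by $\mathbb E\,b(U)$.

For RSV and Shapley Flow, we can avoid noise. Add $\nu$ sources that move from 0 to 1 and feed only the outcome, and multiply the outcome by $b$ of their values. This multiplies $\phi_e$ by

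$$\sum_{B\subseteq\{1,\dots,\nu\}}w(B)\,b(\mathbf 1_B),\qquad w(B)=\frac{|B|!\,(\nu-|B|)!}{(\nu+1)!}\ge4^{-\nu}.$$

For Shapley Flow, this holds because $w(B)$ is the probability that exactly the new sources in $B$ precede the old source. For RSV, the flow on $e$ is a fixed linear combination of Shapley values of the old source, computed with various edges above and beside $e$ inactive (Singal and Michailidis, 2024, Algorithm 2). The edges from the new sources to the outcome remain active throughout, so each of these Shapley values is multiplied by the displayed factor.

In both constructions, the new flow is 0 if $b\equiv0$ and has magnitude at least 1 otherwise. An estimate within $1/3$ therefore computes the OR of the $2^\nu$ values of $b$. One evaluation of an equation reveals at most one of these values, and OR has randomized query complexity $\Omega(2^\nu)$.

If $b$ is a Boolean formula, the estimate decides its satisfiability. The base model and the edge $e$ depend only on $\nu$ and can be supplied as polynomial advice. A randomized polynomial-time estimator would thus give $\mathrm{NP}\subseteq\mathrm{BPP/poly}=\mathrm{P/poly}$. □

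## Appendix C. Proof of Theorem 7

### C.1 Preliminaries

We use the Fourier transform $\hat h(\theta)=\int h(x)e^{-\mathrm i\theta x}dx$, and say that $h$ has *bandwidth* $b$ if $\hat h$ vanishes outside $[-b,b]$. Bandwidths add under multiplication. They are preserved by translation, reflection, differentiation and convolution. The function $\sin(ax)/(ax)$ has bandwidth $a$, so $r$ has bandwidth $2ka=6/\Delta$.

Suppose that $h$ is continuous, is $O(|x|^{-2})$ at infinity, and has bandwidth 6. The Poisson summation formula (Stein and Weiss, 1971, Chapter VII) and the inequality $6<2\pi$ give

$$\sum_{i\in\mathbb Z}h(i)=\sum_{i\in\mathbb Z}\hat h(2\pi i)=\int h(x)\,dx.\tag{8}$$

Define

$$p(x)=\int_{x-1/2}^{x+1/2}r(s)\,ds,\qquad q(x)=r(x+\tfrac12),\qquad\rho(\mathbf x)=\prod_{e\in\mathsf E}p(x_e).$$

The functions $p$, $p'$ and $q$ have bandwidth $6/\Delta$ and are $O(|x|^{-2k})$, where $k\ge3$. The restriction of $p$ to $\mathbb Z$ is the law of $\xi_e$. By (8), the restriction of $q$ to $\mathbb Z$ is also a probability distribution.

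By Lemma 6, the conditional mean of $A$ given $\tau$ is

$$\bar A(\xi)=\mathbb E_\sigma\sum_j\sum_tt\,\big[z(S_{j,t}(\xi,\sigma))-z(S_{j,t-1}(\xi,\sigma))\big].\tag{9}$$

For any sequence $Y$ that is constant on $t\le-H-1$ and on $t\ge H$, summation by parts gives

$$\sum_tt\,\big(Y(t)-Y(t-1)\big)=\sum_{t=0}^{H-1}\big(Y(H)-Y(t)\big)-\sum_{t=-H}^{-1}\big(Y(t)-Y(-H-1)\big).\tag{10}$$

Therefore

$$|\bar A(\xi)|\le2dH\operatorname{osc}(z).\tag{11}$$

In particular, $\bar A$ grows at most linearly, and all sums below converge absolutely.

For an integer $i$, we have

$$\mathbb E\big[\psi(\tau_e)\,\mathbb I\{\xi_e=i\}\big]=-\int_{i-1/2}^{i+1/2}r'(s)\,ds=-p'(i)=q(i-1)-q(i).$$

Independence of the delays gives the first identity below, and summation by parts in $\xi_e$ gives the second:

$$\phi_e^{\mathrm{DF}}=-\sum_{\xi\in\mathbb Z^{\mathsf E}}\partial_e\rho(\xi)\,\bar A(\xi),\tag{12}$$

$$\phi_e^{\mathrm{DF}}=\sum_{\xi\in\mathbb Z^{\mathsf E}}q(\xi_e)\prod_{e'\ne e}p(\xi_{e'})\,\big[\bar A(\xi+\mathbf 1_e)-\bar A(\xi)\big].\tag{13}$$

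Every finitely supported sequence $C$ satisfies $\sum_tt\,(C(t)-C(t-1))=-\sum_tC(t)$. Apply this to $C(t)=z(S_{j,t}(\xi+\mathbf 1_e,\sigma))-z(S_{j,t}(\xi,\sigma))$. Then (9) and (13) give (4).

### C.2 Verification of the axioms

**Linearity.** This follows from (9) and (12).

**Monotonicity.** The set $S_{j,t}(\xi,\sigma)$ is obtained from $S_{j,t}(\xi+\mathbf 1_e,\sigma)$ by adding the paths $P\in\mathsf W_j$ with $e\in P$ and $\xi(P)=t$. Add them one at a time. Under the hypothesis of the axiom, every bracket in (4) is nonnegative.

**Source consistency.** Let $e=(0,j)$. The terms of (4) for sources other than $j$ vanish. Moreover, $S_{j,t}(\xi+\mathbf 1_e,\sigma)=S_{j,t-1}(\xi,\sigma)$. The sum over $t$ therefore telescopes to $z(\mathsf W_{B_j\cup\{j\}})-z(\mathsf W_{B_j})$. Its mean over $\sigma$ is the Shapley value of $j$.

**Conservation.** The Shapley values of the sources sum to $\delta$, which settles node 0.

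Now fix a node $h\in\{1,\dots,n\}$. Let $v\in\mathbb Z^{\mathsf E}$ equal $1$ on the edges leaving $h$, $-1$ on the edges entering $h$, and $0$ elsewhere. A path in $\mathsf W$ either avoids $h$, or enters and leaves it exactly once. Adding $v$ to $\xi$ thus changes no arrival time, and

$$\bar A(\xi+v)=\bar A(\xi).$$

Partition $\mathbb Z^{\mathsf E}$ into the lines $\zeta+\mathbb Zv$, with one representative $\zeta$ for each line, and put $\rho_\zeta(x)=\rho(\zeta+xv)$. By (12), the outflow minus the inflow at $h$ is

$$\sum_ev_e\,\phi_e^{\mathrm{DF}}=-\sum_\zeta\bar A(\zeta)\sum_{i\in\mathbb Z}\rho_\zeta'(i).$$

The function $\rho_\zeta$ is a constant times a product of between 2 and $\Delta$ factors of the form $p(\zeta_e\pm x)$. Hence $\rho_\zeta$ and $\rho_\zeta'$ have bandwidth 6 and are $O(|x|^{-2})$. By (8),

$$\sum_{i\in\mathbb Z}\rho_\zeta'(i)=\int\rho_\zeta'(x)\,dx=0.$$

Every line contributes zero, so flow is conserved at $h$.

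**Symmetry.** The delays are independent and identically distributed, and $\sigma$ is uniform. The rule therefore commutes with automorphisms.

Let $\sigma^*$ be the reverse of $\sigma$. By (3),

$$\mathsf W\setminus S_{j,t}(-\xi,\sigma^*)=S_{j,-t-1}(\xi,\sigma).$$

Let $\bar A^*$ be the function (9) for the game $z^*$. Substituting $t\mapsto-t$ gives $\bar A^*(-\xi)=\bar A(\xi)$. Since $\rho$ is even, $\partial_e\rho$ is odd, and (12) gives $\phi^{\mathrm{DF}}(z^*)=-\phi^{\mathrm{DF}}(z)$. □

## Appendix D. Proof of Proposition 8

Let $\mathbf 1_P\in\mathbb R^{\mathsf E}$ be the indicator vector of $P$, and let $\phi$ satisfy Definition 1. By nullity, constant games receive zero flow and $\phi(\iota_P)$ is supported on $P$. Conservation then gives $\phi(\iota_P)=\mathbf 1_P$.

Since $(\iota_P\iota_Q)^*=1-\iota_P-\iota_Q+\iota_P\iota_Q$, symmetry and linearity give

$$-\phi(\iota_P\iota_Q)=-\mathbf 1_P-\mathbf 1_Q+\phi(\iota_P\iota_Q).$$

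Thus $\phi(\iota_P\iota_Q)=(\mathbf 1_P+\mathbf 1_Q)/2$.

For RSV, constant games again receive zero flow. The edge game of $\iota_P\iota_Q$ is $\mathbb I\{P\cup Q\subseteq E\}$, where we allow $P=Q$. By the properties recalled in §3.1, RSV is a flow of value one on $P\cup Q$ that splits equally wherever the two paths leave a node by different edges. By induction in topological order, there is only one such flow, namely $(\mathbf 1_P+\mathbf 1_Q)/2$. Linearity completes the proof. □

## Appendix E. Proofs of Theorems 9 and 10

### E.1 Moments of the delays

Let $M=\max_e|\tau_e|$. The integer nearest to $x$ has magnitude at most $2|x|$, so

$$H\le2LM.\tag{14}$$

**Lemma 13** *For every edge $e$,*

$$\mathbb E\,\psi(\tau_e)=0,\qquad\mathbb E\,\psi(\tau_e)^2\le4k^2a^2,\qquad\mathbb E\,M^2\le\frac7{a^2},\qquad\mathbb E\big[\psi(\tau_e)^2M^2\big]\le56k^2.$$

**Proof** The first claim is $\int r'=0$.

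Write $r=g^2$ with $g(x)=\sqrt c\,(\sin(ax)/(ax))^k$. Then $g$ has bandwidth $ka$, and $\psi^2r=4g'^2$ almost everywhere. By Plancherel's theorem, $\int g'^2\le k^2a^2\int g^2=k^2a^2$. This proves the second claim.

The variable $a\tau_e$ has density $Z^{-1}(\sin v/v)^{2k}$ for a constant $Z$. For $|v|\le\sqrt{3/k}$, Bernoulli's inequality gives

$$(\sin v/v)^{2k}\ge(1-v^2/6)^{2k}\ge1-kv^2/3.$$

Integrating, we get $Z\ge\frac43\sqrt{3/k}\ge2/\sqrt k$. Hence, for $t>0$,

$$\mathbb P(a|\tau_e|>t)\le\sqrt k\int_t^\infty v^{-2k}dv\le t^{1-2k}.$$

Since $m\le2^{2k-1}$, a union bound gives $\mathbb P(aM>t)\le(2/t)^{2k-1}$. As $k\ge3$,

$$a^2\,\mathbb E\,M^2\le4+\int_2^\infty2t\,(2/t)^{2k-1}dt=4+\frac8{2k-3}<7.$$

This is the third claim.

The function $xg(x)$ is square integrable and also has bandwidth $ka$. Expanding the square and using $\int x\,(g^2)'=-\int g^2$ shows that $\int((xg)')^2=\int x^2g'^2$. By Plancherel's theorem and the third claim,

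$$\mathbb E\big[\psi(\tau_e)^2\tau_e^2\big]=4\int x^2g'^2\le4k^2a^2\int x^2g^2\le28k^2.$$

Finally, $M^2\le\tau_e^2+\max_{e'\ne e}\tau_{e'}^2$, and the last term is independent of $\tau_e$. It contributes at most $4k^2a^2\cdot7/a^2=28k^2$, which proves the fourth claim. □

### E.2 Proof of Theorem 9

We have $\phi_e^{\mathrm{DF}}=\mathbb E[\psi(\tau_e)\bar A(\xi)]$. The variables $\psi(\tau_e)$ are independent and centered, so they are orthogonal, and they have a common variance of at most $4k^2a^2$. Bessel's inequality, together with (11), (14) and Lemma 13, gives

$$\sum_e\big(\phi_e^{\mathrm{DF}}\big)^2\le4k^2a^2\,\mathbb E\,\bar A(\xi)^2\le4k^2a^2\cdot16d^2L^2\operatorname{osc}(z)^2\cdot\frac7{a^2}=448\,\big(kdL\operatorname{osc}(z)\big)^2.$$

Since $448<22^2$, the first statement follows. The second follows from linearity and $\operatorname{osc}(z-z')\le2\varepsilon$. □

### E.3 Proof of Theorem 10

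*Second moment.* Condition on $\tau$ and $\sigma$. By Lemma 6 and (10), $A$ is a sum of $2dH$ terms of the form $z_{\mathbf U}(S)-z_{\mathbf U}(S')$. The noise is independent of $(\tau,\sigma)$, so Minkowski's inequality and (14) give

$$\mathbb E[A^2\mid\tau,\sigma]\le(2dHR)^2\le16d^2L^2R^2M^2.$$

By Lemma 13,

$$\mathbb E[\hat\phi_e^{\,2}]\le16\cdot56\,(kdLR)^2\le(30\,kdLR)^2.$$

In particular, $\hat\phi_e$ is integrable, and it is unbiased by Definition 5.

*Cost of one sample.* By Lemma 6, it suffices to tabulate each trajectory at the $2H+2$ times $-H-1,\dots,H$. A reference to a time outside this window is replaced by the nearer endpoint. Steps 2 to 4 therefore take $d(2H+2)$ sweeps. By (14) and Lemma 13,

$$\mathbb E\,H\le2\sqrt7\,L/a\le2kL\Delta,$$

so the expected number of sweeps is at most $5kdL\Delta$.

To draw $a\tau_e$, use rejection sampling from the density $\frac14\min(1,v^{-2})$. The acceptance probability is $Z/4\ge1/(2\sqrt k)$. Drawing all delays thus takes $O(m\sqrt k)$ expected operations, which are absorbed in the cost of the sweeps.

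*Amplification.* Average $\lceil3600\,(kdLR/\varepsilon)^2\rceil$ independent samples. By Chebyshev's inequality, each coordinate of the average has error greater than $\varepsilon$ with probability at most $1/4$.

Take the coordinatewise median of $N=\lceil8\ln(m/\eta)\rceil$ independent averages. By Hoeffding's inequality, a given coordinate has error greater than $\varepsilon$ with probability at most $\exp(-N/8)\le\eta/m$. A union bound over the edges gives the stated confidence. Multiplying the number of samples by the cost of one sample gives the stated number of sweeps. □
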